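# A short proof of Aoyama's viscosity approximation theorem for quasinonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Aoyama's strong convergence theorem for the viscosity approximation method in a Hilbert space, with its hypotheses unchanged. The theorem concerns a strongly quasinonexpansive type sequence whose asymptotic fixed points are its common fixed points, contraction-like mappings satisfying a limit condition, and vanishing nonsummable parameters. We show that all sufficiently late steps of the method shrink every ball about the limit whose radius is at least a prescribed positive number. The proof needs no preliminary bound on the iterates, and it uses neither Maingé's lemma nor Xu's lemma.

*2010 Mathematics Subject Classification.* Primary 47H09; Secondary 47H10, 47J25.

*Key words and phrases.* Viscosity approximation method, quasinonexpansive mapping, common fixed point, strong convergence.

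## 1. Introduction

Let $C$ be a nonempty closed convex subset of a Hilbert space. This note concerns the iteration that starts from $x_1\in C$ and continues by

$$x_{n+1}=\alpha_nf_n(x_n)+(1-\alpha_n)S_nx_n, \tag{1.1}$$

where $f_n$ and $S_n$ are self-mappings of $C$ and $\alpha_n\in(0,1]$. This is the viscosity approximation method of Moudafi [12]; see [17, 14] for nonexpansive mappings and [11, 4] for quasinonexpansive ones.

Extending a result of Aoyama and Kohsaka [4], Aoyama [2, Theorem 3.1] proved that $\{x_n\}$ converges strongly to $w=P_F(u)$ under the following assumptions, whose terms are explained in Section 2:

- $\{S_n\}$ is strongly quasinonexpansive type, and its set $F$ of common fixed points is nonempty and equals its set of asymptotic fixed points;
- every $f_n$ is a $\theta$-contraction with respect to $F$ for one $\theta\in[0,1)$, and $f_n(P_F(u))\to u$ for some $u\in C$;
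- $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.

The proof in [2] bounds the iterates, derives a recursive inequality for $\|x_n-w\|^2$, and then runs a weak compactness argument twice. The first run relies on Maingé's lemma [10] and on lemmas about eventually increasing functions. The second ends with Xu's lemma [16] on the inequality $\xi_{n+1}\le(1-\beta_n)\xi_n+\beta_n\delta_n$.

Several devices are available for shortening proofs of this kind. Saejung and Yotkaew [13] and He and Yang [9] move the case distinction into a lemma on real sequences. Barros, Behling, Guigues, and Santos [6, Lemma 3.1] use a level-crossing lemma for Halpern's iteration in a Euclidean space. One can also avoid Maingé's lemma by keeping the decrease produced by $S_n$ in the error term $\delta_n$. This is the most economical earlier approach that we know, and we compare it with ours in Remark 3.4. Finally, Aoyama and Toyoda [5, Theorem 4.6], following Suzuki [14], reduce (1.1) to the case of a constant $f_n$, but their reduction uses the nonexpansiveness of $S_n$.

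Our proof studies the mappings $T_n=\alpha_nf_n+(1-\alpha_n)S_n$ instead of a particular orbit. Under the assumptions above we show that, given $\varepsilon>0$, all sufficiently large $n$ satisfy

$$\|T_nx-w\|\le\Bigl(1-\frac{1-\theta}{2}\,\alpha_n\Bigr)\max\{\|x-w\|,\varepsilon\}\quad\text{for all }x\in C. \tag{1.2}$$

The theorem follows by iterating (1.2). A failure of (1.2) gives one inequality, (3.3) below, and that inequality supplies boundedness, asymptotic regularity, and the final contradiction.

Some ingredients are borrowed. The idea of examining only the steps at which the distance fails to decrease is due to Maingé [10]. Taking the inner product with the next iterate is standard; see [17]. Filling the gaps in a subsequence with a common fixed point is done in [5, proof of Lemma 2.11]. A uniform decrease away from a target set also appears, as a hypothesis, in the quasi-shrinking mappings of Yamada and Ogura [18]. Our contribution is the estimate (1.2) and the resulting proof.

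Section 2 contains the definitions. In Section 3 we prove Aoyama's theorem and note that, under the same assumptions, the convergence is uniform on bounded sets of initial points.

## 2. Preliminaries

In what follows, $H$ is a real Hilbert space, $C$ is a nonempty closed convex subset of $H$, and $\mathbb N=\{1,2,\dots\}$. We write $\to$ for strong and $\rightharpoonup$ for weak convergence.

We use the following textbook facts; see [15]. Every bounded sequence in $C$ has a subsequence converging weakly to a point of $C$. If $F\subset H$ is nonempty, closed, and convex, then each $u\in H$ has a unique nearest point $P_F(u)$ in $F$, and

$$\langle u-P_F(u),\,z-P_F(u)\rangle\le0\quad\text{for all }z\in F. \tag{2.1}$$

A mapping $S\colon C\to C$ with fixed point set $\mathrm F(S)$ is *quasinonexpansive* if $\mathrm F(S)\neq\emptyset$ and $\|Sx-p\|\le\|x-p\|$ for all $x\in C$ and $p\in\mathrm F(S)$. In that case $\mathrm F(S)$ is closed and convex [8, Theorem 1].

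Let $\{S_n\}$ be a sequence of self-mappings of $C$ with $F=\bigcap_n\mathrm F(S_n)\ne\emptyset$, and let $\theta\in[0,1)$.

- The sequence $\{S_n\}$ is *strongly quasinonexpansive type* [4] if every $S_n$ is quasinonexpansive and the following holds: if $\{z_n\}\subset C$ is bounded and $\|z_n-p\|-\|S_nz_n-p\|\to0$ for some $p\in F$, then $S_nz_n-z_n\to0$.
- A point $z\in C$ is an *asymptotic fixed point* of $\{S_n\}$ [1] if it is the weak limit of a subsequence of some $\{z_n\}\subset C$ with $S_nz_n-z_n\to0$. These points form the set $\hat{\mathrm F}(\{S_n\})$.
- A mapping $f\colon C\to C$ is a *$\theta$-contraction with respect to $F$* [3] if $\|f(x)-f(p)\|\le\theta\|x-p\|$ for all $x\in C$ and $p\in F$.

## 3. Main results

**Theorem 3.1** (Aoyama [2, Theorem 3.1]). *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $\{S_n\}$ be a strongly quasinonexpansive type sequence of self-mappings of $C$ whose common fixed point set $F$ is nonempty and equals $\hat{\mathrm F}(\{S_n\})$. Let $\{\alpha_n\}\subset(0,1]$ satisfy $\alpha_n\to0$ and $\sum_{n=1}^\infty\alpha_n=\infty$. Let $\theta\in[0,1)$, let each $f_n\colon C\to C$ be a $\theta$-contraction with respect to $F$, and assume that $f_n(P_F(u))\to u$ for some $u\in C$. Then, for every $x_1\in C$, the sequence given by (1.1) converges strongly to $P_F(u)$.*

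*Proof.* The hypotheses and (1.1) are invariant under translation, so we may assume that $P_F(u)=0$. Then $0\in F$, $f_n(0)\to u$, and

$$\|S_nx\|\le\|x\|,\qquad\|f_n(x)-f_n(0)\|\le\theta\|x\|\qquad(x\in C,\ n\in\mathbb N). \tag{3.1}$$

Put $\kappa=(1-\theta)/2$ and $T_n=\alpha_nf_n+(1-\alpha_n)S_n$, and fix $\varepsilon>0$. We claim that there is $m\in\mathbb N$ such that

$$\|T_nx\|\le(1-\kappa\alpha_n)\max\{\|x\|,\varepsilon\}\qquad(x\in C,\ n\ge m). \tag{3.2}$$

Suppose not. Then, for each $n$ in an infinite set $J\subset\mathbb N$, there is $z_n\in C$ such that $y_n=T_nz_n$ and $\rho_n=\max\{\|z_n\|,\varepsilon\}$ satisfy $\|y_n\|>(1-\kappa\alpha_n)\rho_n$. With $e_n=y_n/\|y_n\|$, we get from (3.1) that

$$(1-\kappa\alpha_n)\rho_n<\langle y_n,e_n\rangle\le\alpha_n\theta\rho_n+\alpha_n\langle f_n(0),e_n\rangle+(1-\alpha_n)\|S_nz_n\|.$$

Since $1-\theta-\kappa=\kappa$, this rearranges to

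$$\kappa\rho_n+\frac{1-\alpha_n}{\alpha_n}\bigl(\rho_n-\|S_nz_n\|\bigr)<\langle f_n(0),e_n\rangle\qquad(n\in J). \tag{3.3}$$

Both terms on the left are nonnegative, and the right side is bounded. The first term shows that $\{z_n\}_{n\in J}$ is bounded. Since $\alpha_n\to0$, the second shows that

$$0\le\|z_n\|-\|S_nz_n\|\le\rho_n-\|S_nz_n\|\to0\quad\text{along }J.$$

Set $z_n=0$ for $n\notin J$. Then $\|z_n\|-\|S_nz_n\|\to0$ along $\mathbb N$, so $S_nz_n-z_n\to0$ because $\{S_n\}$ is strongly quasinonexpansive type. Passing to an infinite subset of $J$, we may assume that $z_n\rightharpoonup z$ along $J$, and then $z\in\hat{\mathrm F}(\{S_n\})=F$.

By (3.1), $\{f_n(z_n)\}$ and $\{S_nz_n\}$ are bounded. Hence $y_n-S_nz_n=\alpha_n(f_n(z_n)-S_nz_n)\to0$, and so $y_n\rightharpoonup z$ along $J$. Multiplying (3.3) by $\|y_n\|$ gives

$$\langle f_n(0),y_n\rangle>\kappa\rho_n\|y_n\|\ge\kappa(1-\kappa)\varepsilon^2\qquad(n\in J).$$

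In the limit we obtain $\langle u,z\rangle>0$, which contradicts (2.1). This proves (3.2).

Since $x_{n+1}=T_nx_n$, induction with (3.2) yields

$$\|x_n\|\le\max\Bigl\{\|x_m\|\prod_{k=m}^{n-1}(1-\kappa\alpha_k),\ \varepsilon\Bigr\}\qquad(n\ge m). \tag{3.4}$$

The product tends to $0$ because $\sum_k\alpha_k=\infty$. Thus $\|x_n\|\le\varepsilon$ for all large $n$. As $\varepsilon>0$ was arbitrary, $x_n\to0$. $\square$

The index $m$ in (3.2) does not depend on the initial point, and this has the following consequence.

**Corollary 3.2.** *Under the hypotheses of Theorem 3.1, the convergence $x_n\to P_F(u)$ is uniform as $x_1$ ranges over any bounded subset of $C$.*

*Proof.* Keep the normalization and notation of the preceding proof, and put $M=\sup_n\|f_n(0)\|$. By (3.1), $\|T_nx\|\le\|x\|+M$ for all $x\in C$ and $n\in\mathbb N$. Hence $\|x_1\|\le R$ implies $\|x_m\|\le R+(m-1)M$. By (3.4), we have $\|x_n\|\le\varepsilon$ from some index on, and that index can be chosen to be the same for all such $x_1$. $\square$

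*Remark 3.3.* Let $w=P_F(u)$. Estimate (3.2) says that, for $n\ge m$ and $\rho\ge\varepsilon$, the mapping $T_n$ sends the points of $C$ within distance $\rho$ of $w$ to points within distance $(1-\kappa\alpha_n)\rho$ of $w$. One cannot take $\varepsilon=0$ when $u\notin F$, because then $T_nw-w=\alpha_n(f_n(w)-w)\neq0$ for all large $n$.

*Remark 3.4.* The economical earlier approach mentioned in Section 1 is a known device; a similar error term occurs in [7, Section 3]. Applied to Theorem 3.1 with $P_F(u)=0$, it has four stages:

1. Prove by induction that $\{x_n\}$ is bounded.
2. Derive $\|x_{n+1}\|^2\le\bigl(1-(1-\theta^2)\alpha_n\bigr)\|x_n\|^2+\alpha_n\delta_n$, where
$$\delta_n=2\langle f_n(0),x_{n+1}\rangle-\frac{1-\alpha_n}{\alpha_n}\bigl(\|x_n\|^2-\|S_nx_n\|^2\bigr).$$
3. Use weak compactness to show that $\limsup_n\delta_n\le0$.
4. Apply Xu's lemma.

Our proof keeps one inequality and one use of weak compactness. The first stage disappears, since (3.3) itself bounds the only points that need to be bounded. The fourth is replaced by the immediate induction (3.4), since (3.2) has no additive error term.
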